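\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Error Bounds for\\ Consensus-Based Dantzig-Wolfe Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus-based Dantzig-Wolfe decomposition (CDWD), due to El Tonbari and Ahmed, is a column generation method in which the dual of the restricted master problem is solved approximately by the Alternating Direction Method of Multipliers (ADMM). Its main guarantee is a two-sided bound on the optimality gap of the output. We derive this bound in a few lines from one observation: when pricing finds no new column, the output nearly minimizes the Lagrangian. The argument needs no estimate of the restricted dual objective and gives smaller constants. It also allows the bound on the dual iterates, used in the original proof, to be replaced by a constant that depends only on the data.
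\end{abstract}

\section{Introduction}
\subsection{Dantzig-Wolfe Decomposition}
Dantzig-Wolfe decomposition \cite{dw} applies to linear programs
\begin{equation}\label{P}\tag{$P$}
z^*=\min\Big\{\sum_{n=1}^N c_n^\top x_n \;:\; \sum_{n=1}^N A_nx_n=t,\quad x_n\in X_n,\ n=1,\dots,N\Big\},
\end{equation}
in which $m$ linking rows couple $N$ nonempty polytopes $X_n$. Expressing each $x_n$ through convex weights on the extreme points of $X_n$ gives the master problem, whose value is again $z^*$. Keeping only some of the extreme points, or columns, gives the restricted master problem (RMP). The method alternates between computing dual prices for the RMP and asking each block for a column that is profitable at those prices.

\subsection{Motivation}
In the CDWD algorithm of El Tonbari and Ahmed \cite{eta}, the prices are computed by consensus-based ADMM with residual tolerances $\epsilon_p,\epsilon_d>0$, so the blocks need not pool their data. Their main result \cite[Theorem 2]{eta} states that CDWD stops at a point $\hat x$ with
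\begin{equation}\label{original}
-\epsilon-\gamma\epsilon_d-mMN\epsilon_p\;\le\; \sum_{n=1}^N c_n^\top\hat x_n-z^*\;\le\;2\gamma\epsilon_d+mMN\epsilon_p .
\end{equation}
Here $\gamma=\sum_n\norm{A_n}_FL_n$, where $L_n$ bounds the Euclidean norms of the extreme points of $X_n$. The constant $M$ bounds the components of the prices, and $\epsilon>0$ is an assumed bound on the error of ADMM in the dual objective of the RMP.

The proof in \cite{eta} connects the cost of $\hat x$ to $z^*$ through three dual objective values: the computed restricted value, the optimal restricted value and the optimal unrestricted value. It takes four lemmas, two propositions and a theorem on feasibility, and it cites the convergence of both the residuals and the objective of ADMM.

\subsection{Contribution}
We show that the comparison of dual values can be left out. The point $\hat x_n$ is the best response of block $n$, among mixtures of its current columns, to its own copy of the prices. Passing to the common prices costs at most one pricing threshold, and passing to all columns costs at most one more. Hence $\hat x$ minimizes the Lagrangian to within $2\gamma\epsilon_d$, and substituting an optimal solution gives the upper bound. The lower bound holds at every nearly feasible point, by duality. The result, Theorem \ref{thm:gap}, is \eqref{original} with $\sqrt m$ in place of $m$ and without the terms $-\epsilon-\gamma\epsilon_d$.

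The only outside results we use are linear programming duality and the Karush-Kuhn-Tucker (KKT) conditions. Neither of our two lemmas enters the estimate itself. The first exhibits an admissible $M$. The second proves that ADMM stops, which \cite{eta} takes from the literature.

\subsection{Prior Work}
The closest work is \cite{eta}, which contains the only proof of \eqref{original} that we know of. The algorithm, the use of the local KKT conditions and the Cauchy-Schwarz estimate \eqref{shift} come from that paper. We derive again everything we need from it.

The other ideas are classical, and our contribution is to notice that they suffice. Everett \cite{everett} observed that a near-minimizer of the Lagrangian is nearly optimal for the right-hand side that it actually attains. Brooks and Geoffrion \cite{bg} showed how to compute Everett's multipliers by linear programming. Bounding an objective error by a multiplier times a residual is standard for ADMM \cite[Section 3.3 and Appendix A]{boyd}. Responses to perturbed prices are treated as approximate Lagrangian minimizers in \cite{mara}. Our proof that ADMM stops is the usual monotonicity argument for partial inverses and Douglas-Rachford splitting \cite{spingarn,eb}, written out for this case. Other decentralized forms of Dantzig-Wolfe decomposition appear in \cite{at,bna}.

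Section \ref{sec:prelim} fixes notation and the meaning of $M$, and Section \ref{sec:admm} treats the ADMM iteration. Section \ref{sec:cdwd} states the algorithm and proves the error bounds. Section \ref{sec:ex} tests the constants and hypotheses on examples.

\section{Preliminaries}\label{sec:prelim}
Write $X=X_1\times\dots\times X_N$, $Ax=\sum_nA_nx_n$ and $c^\top x=\sum_nc_n^\top x_n$, and let $\norm{\cdot}$ be the Euclidean norm. Problem \eqref{P} is assumed feasible, and $x^*$ denotes an optimal solution. The cost of a point $y\in X_n$ at prices $p\in\mathbb R^m$ is
\[
f_n(y,p)=c_n^\top y-p^\top A_ny .
\]

For $b\in AX$, let $v(b)=\min\{c^\top y: Ay=b,\ y\in X\}$, so that $z^*=v(t)$. The dual of the master problem with right-hand side $b$ maximizes $b^\top p+\sum_nu_n$ subject to $u_n\le f_n(y,p)$ for all $n$ and all extreme points $y$ of $X_n$. By linear programming duality, its maximum is attained and equals $v(b)$. Thus $p$ is part of an optimal dual solution exactly when
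\begin{equation}\label{price}
c^\top y\;\ge\; v(b)+p^\top(Ay-b)\qquad\text{for all }y\in X .
\end{equation}
We then call $p$ an \emph{optimal price} for $b$.

Let $\hat\pi$ be the last price vector computed by CDWD. We call $M$ \emph{admissible} if at least one of the following holds:
\begin{itemize}
\item[(M1)] the box $[-M,M]^m$ contains $\hat\pi$ and an optimal price for $t$;
\item[(M2)] the box $[-M,M]^m$ contains an optimal price for every $b\in AX$.
\end{itemize}
Condition (M1) is the setting of \cite{eta}: Lemma 1 there puts an optimal price in the box, and the proof of Proposition 2 there applies the same bound to $\hat\pi$. The bound on $\hat\pi$ is not automatic (see Section \ref{sec:ex}). We therefore also allow (M2), which involves only the data. It can be met by a maximum over bases, in the manner of \cite[Lemma 1]{eta}.

\begin{lemma}\label{lem:M}
Condition (M2) holds for a finite $M$ that depends only on $c$, $A$ and $X$.
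\end{lemma}
\begin{proof}
The constraint matrix and costs of the master problem do not depend on $b$. Keep a maximal independent set of rows and give the other rows multiplier zero. A standard-form linear program with independent rows and a finite optimum has a basis whose simplex multipliers are dual optimal \cite[Chapters 3 and 4]{bt}. The multipliers of a basis do not depend on $b$, so we may take for $M$ their largest absolute value over the finitely many bases.
\end{proof}

\section{ADMM Overview}\label{sec:admm}
\subsection{Consensus-Based ADMM}
Fix $\rho>0$. Let $S_n$ be the nonempty set of current columns of block $n$, and let $Y_n\subseteq X_n$ be its convex hull. The RMP is \eqref{P} with $Y_n$ in place of $X_n$. Iteration $k\ge1$ starts from vectors $\pi^k,\alpha_1^k,\dots,\alpha_N^k\in\mathbb R^m$. Each block solves
\begin{equation}\label{local}
\begin{aligned}
\max_{\pi_n,u_n}\quad&\tfrac1N t^\top\pi_n+u_n+(\alpha_n^k)^\top(\pi^k-\pi_n)-\tfrac\rho2\norm{\pi^k-\pi_n}^2\\
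\text{s.t.}\quad&u_n\le f_n(y,\pi_n),\qquad y\in S_n,
\end{aligned}
\end{equation}
and the iteration ends with the updates
\begin{equation}\label{update}
\pi^{k+1}=\frac1N\sum_n\pi_n+\frac1{N\rho}\sum_n\alpha_n^k,\qquad
\alpha_n^{k+1}=\alpha_n^k-\rho(\pi^{k+1}-\pi_n).
\end{equation}
We omit the index $k$ on quantities computed within an iteration.

Eliminating $u_n$ from \eqref{local} leaves a strongly concave function of $\pi_n$, so there is a unique solution. The constraints are linear, so KKT multipliers $\lambda_{ny}\ge0$ exist. Stationarity in $u_n$ says that $\sum_{y\in S_n}\lambda_{ny}=1$. Hence the recovered point $x_n=\sum_{y\in S_n}\lambda_{ny}\,y$ lies in $Y_n$. Complementary slackness and feasibility give
\begin{equation}\label{best}
u_n=f_n(x_n,\pi_n)=\min_{y\in Y_n}f_n(y,\pi_n),
\end{equation}
and stationarity in $\pi_n$ reads
\begin{equation}\label{stat}
A_nx_n=t/N-\alpha_n^k+\rho(\pi^k-\pi_n).
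\end{equation}
Summing \eqref{stat} over $n$ and using the definition of $\pi^{k+1}$, we obtain
\begin{equation}\label{resid}
Ax-t=N\rho(\pi^k-\pi^{k+1}).
\end{equation}

\subsection{Convergence and Stopping Criteria}
ADMM stops when both of the following hold:\footnote{This is the rule in the text and proofs of \cite{eta}. The ``and'' in the inner loop condition of the pseudocode there should be read as ``or''.}
\begin{equation}\label{stop}
r_d:=\Big(\sum_n\norm{\pi^{k+1}-\pi_n}^2\Big)^{1/2}\le\epsilon_d,\qquad
r_p:=\rho\norm{\pi^{k+1}-\pi^k}\le\epsilon_p .
\end{equation}
The next lemma is well known and is proved only for completeness.

\begin{lemma}\label{lem:admm}
If the RMP is feasible, then ADMM stops after finitely many iterations from any starting point.
\end{lemma}
\begin{proof}
Let $\bar x$ and $\bar\pi$ be an optimal solution and an optimal price of the RMP. By \eqref{price} for the RMP, $\bar x_n$ minimizes $f_n(\cdot,\bar\pi)$ over $Y_n$. For an iteration $k\ge2$, define $g,h,w^k\in(\mathbb R^m)^N$ by
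\[
g_n=\rho(\pi_n-\bar\pi),\qquad h_n=A_n(x_n-\bar x_n),\qquad
w_n^k=\rho(\pi^k-\bar\pi)+t/N-\alpha_n^k-A_n\bar x_n .
\]
Then $w^k=g+h$ by \eqref{stat}. Adding the inequalities $f_n(x_n,\pi_n)\le f_n(\bar x_n,\pi_n)$ and $f_n(\bar x_n,\bar\pi)\le f_n(x_n,\bar\pi)$ shows that $g_n^\top h_n\ge0$.

Let $E$ be the orthogonal projection that replaces each of the $N$ blocks by their mean, and let $D=I-E$. The updates \eqref{update} give $\sum_n\alpha_n^k=0$ for $k\ge2$, so $\pi^{k+1}$ is the mean of the $\pi_n$. This and \eqref{resid} give
\[
(Dg)_n=\rho(\pi_n-\pi^{k+1}),\qquad (Eh)_n=\rho(\pi^k-\pi^{k+1}).
\]
By \eqref{update}, therefore, $w^{k+1}=w^k-Dg-Eh=Eg+Dh$. Pythagoras' theorem now yields
\[
\norm{w^k}^2\;\ge\;\norm g^2+\norm h^2\;=\;\norm{w^{k+1}}^2+\rho^2r_d^2+Nr_p^2 .
\]
As long as \eqref{stop} fails, each iteration lowers $\norm{w^k}^2$ by at least $\min\{\rho^2\epsilon_d^2,N\epsilon_p^2\}>0$, which cannot continue forever.
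\end{proof}

\section{Consensus-Based Dantzig-Wolfe Algorithm}\label{sec:cdwd}
We recall \cite[Algorithm 1]{eta} and then prove the two error bounds.

\subsection{CDWD Algorithm}
Start from arbitrary $\pi^1,\alpha_n^1$ and from sets $S_n$ for which the RMP is feasible. Then repeat the following steps.
\begin{enumerate}
\item Run ADMM from the most recent iterates until \eqref{stop} holds. Set $\hat\pi=\pi^{k+1}$ and $\hat x_n=x_n$.
\item For each $n$, set $\tau_n=\epsilon_d\max_{y\in S_n}\norm{A_ny}$. Find an extreme point $y$ that minimizes $f_n(\cdot,\hat\pi)$ over $X_n$, and add it to $S_n$ if $f_n(y,\hat\pi)<u_n-\tau_n$.
\item If no column was added, return $\hat x$.
\end{enumerate}
Feasibility of the initial RMP is the saddle point hypothesis under which \cite{eta} invokes the convergence of ADMM. We use it only for termination.\footnote{The experiments in \cite{eta} also vary $\rho$ and add box constraints to \eqref{local}. These changes are not part of the algorithm analyzed there or here.}

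The thresholds satisfy $\sum_n\tau_n\le\gamma\epsilon_d$. At the end of Step 1 we have $\norm{\hat\pi-\pi_n}\le\epsilon_d$, so the Cauchy-Schwarz inequality and convexity of the norm give
\begin{equation}\label{shift}
|f_n(y,\hat\pi)-f_n(y,\pi_n)|\le\epsilon_d\norm{A_ny}\le\tau_n\qquad\text{for all }y\in Y_n .
\end{equation}

\subsection{Convergence}
\begin{theorem}[Feasibility Violation]\label{thm:feas}
CDWD terminates, and its output satisfies $\hat x\in X$ and $\norm{A\hat x-t}\le N\epsilon_p$.
\end{theorem}
\begin{proof}
Adding columns keeps the RMP feasible, so Step 1 is always finite by Lemma \ref{lem:admm}. By \eqref{best} and \eqref{shift}, a column $y$ already in $S_n$ has $f_n(y,\hat\pi)\ge u_n-\tau_n$. Step 2 therefore adds only new extreme points, of which there are finitely many. Finally, $\hat x_n\in Y_n\subseteq X_n$, and the bound follows from \eqref{resid} and \eqref{stop}.
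\end{proof}

\begin{theorem}[Optimality Gap]\label{thm:gap}
For every admissible $M$, the output of CDWD satisfies
\[
-\sqrt m\,MN\epsilon_p\;\le\;c^\top\hat x-z^*\;\le\;2\gamma\epsilon_d+\sqrt m\,MN\epsilon_p .
\]
In particular, \eqref{original} holds for every $\epsilon\ge0$.
\end{theorem}
\begin{proof}
For every $y\in X$ and every $n$,
\[
f_n(\hat x_n,\hat\pi)\;\le\;u_n+\tau_n\;\le\;f_n(y_n,\hat\pi)+2\tau_n .
\]
The first inequality follows from \eqref{best} and \eqref{shift}, and the second holds because no column was added. Summing over $n$ gives
\begin{equation}\label{key}
c^\top\hat x\;\le\;c^\top y+\hat\pi^\top(A\hat x-Ay)+2\gamma\epsilon_d\qquad\text{for all }y\in X .
\end{equation}
Let $r=A\hat x-t$. By Theorem \ref{thm:feas}, $|p^\top r|\le\sqrt m\,MN\epsilon_p$ for every $p\in[-M,M]^m$.

For the lower bound, let $p$ be an optimal price for $t$ in this box. Then \eqref{price} at $y=\hat x$ gives $c^\top\hat x-z^*\ge p^\top r$.

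For the upper bound under (M1), take $y=x^*$ in \eqref{key} to get $c^\top\hat x-z^*\le\hat\pi^\top r+2\gamma\epsilon_d$.

Under (M2), take instead a point $y$ that is optimal for the right-hand side $A\hat x$, so that $\hat\pi$ drops out of \eqref{key}. Let $q$ be an optimal price for $A\hat x$ in the box. Applying \eqref{price} to $q$ at the point $x^*$, we get
\[
c^\top\hat x\;\le\;v(A\hat x)+2\gamma\epsilon_d\;\le\;z^*+q^\top r+2\gamma\epsilon_d .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:ex}
This section is not needed for the proofs. Let $e\in\mathbb R^m$ be the all-ones vector. Take $X_n=[0,1]^m$, $A_n=I$, $c_n=e$, $\rho=1$ and $\alpha_n^1=0$, with all extreme points present from the start. Then $v(b)=e^\top b$, and $e$ is an optimal price for every $b\in AX$, so (M2) holds with $M=1$. Let $0<\epsilon_p\le1$, $\delta=\epsilon_p/\sqrt m$ and $K>0$. Each row below satisfies the KKT conditions \eqref{best} and \eqref{stat} with $u_n=0$, and CDWD stops after one ADMM iteration.
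\[
\begin{array}{cc|ccc}
t&\pi^1&\pi_n=\hat\pi&\hat x_n&c^\top\hat x-z^*\\ \hline
0&(1+\delta)e&e&\delta e&\sqrt m\,N\epsilon_p\\
Ne&(1-\delta)e&e&(1-\delta)e&-\sqrt m\,N\epsilon_p\\
0&-Ke&-Ke&0&0
\end{array}
\]
Since $\epsilon_d>0$ is arbitrary, the first two rows show that the coefficient of $\epsilon_p$ in Theorem \ref{thm:gap} is best possible on both sides, for all $m$ and $N$.

In the first row, $0$ is also an optimal price for $t$. Letting $M$ and $\epsilon_d$ tend to zero shows that \eqref{original} would be false if $M$ were only required to bound one optimal price for $t$. Some condition such as (M1) or (M2) is thus needed. The third row shows that no function of the data bounds $\hat\pi$ for all starting points, so (M2) covers runs that (M1), with the same $M$, does not.

\section{Conclusion}
The error bounds for CDWD rest on two facts about its last iteration: the residual identity \eqref{resid} and the Lagrangian inequality \eqref{key}. Together they give the theorem of El Tonbari and Ahmed with the sharp coefficient of $\epsilon_p$. Under (M2), the guarantee depends only on the data and on the two tolerances that the algorithm checks.

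\begin{thebibliography}{99}
\bibitem{at} M.~A. Ayd{\i}n and Z.~C. Ta\c{s}k{\i}n. Decentralized decomposition algorithms for peer-to-peer linear optimization. \emph{RAIRO Operations Research}, 54:1835--1861, 2020.

\bibitem{bt} D.~Bertsimas and J.~N. Tsitsiklis. \emph{Introduction to Linear Optimization}. Athena Scientific, 1997.

\bibitem{boyd} S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3(1):1--122, 2011.

\bibitem{bg} R.~Brooks and A.~Geoffrion. Finding Everett's Lagrange multipliers by linear programming. Paper P-3315, RAND Corporation, 1966.

\bibitem{bna} M.~B\"urger, G.~Notarstefano, and F.~Allg\"ower. A polyhedral approximation framework for convex and robust distributed optimization. arXiv:1303.6092, 2013.

\bibitem{dw} G.~B. Dantzig and P.~Wolfe. Decomposition principle for linear programs. \emph{Operations Research}, 8(1):101--111, 1960.

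\bibitem{eb} J.~Eckstein and D.~P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Mathematical Programming}, 55:293--318, 1992.

\bibitem{eta} M.~El Tonbari and S.~Ahmed. Consensus-based Dantzig-Wolfe decomposition. arXiv:1905.03309, 2019.

\bibitem{everett} H.~Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \emph{Operations Research}, 11(3):399--417, 1963.

\bibitem{mara} T.~Parshakova, Y.~Bai, G.~van Ryzin, and S.~Boyd. Multiple approximate-response agents (MARA): Fast near-optimal primal recovery for distributed optimization. arXiv:2503.12221, 2025.

\bibitem{spingarn} J.~E. Spingarn. Applications of the method of partial inverses to convex programming: Decomposition. \emph{Mathematical Programming}, 32:199--223, 1985.
\end{thebibliography}
\end{document}
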